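# Deterministic mean field games on networks: Lipschitz equilibria and their characterization by PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon deterministic mean field games on a locally finite network, with non-local costs that may jump at the vertices. Achdou, Marchi and Tchou obtained relaxed equilibria supported on Lipschitz trajectories when the running and terminal costs are $C^1$ on each edge, and the running costs are strictly convex in the velocity with a common power growth.

We prove that equilibria exist, and that all of them are supported on Lipschitz trajectories, under weaker assumptions. On each edge, the running cost is continuous, is convex and superlinear in the velocity, and satisfies a Lipschitz condition of Tonelli–Morrey type in the state. Its growth is otherwise free and may change from edge to edge. The terminal cost is only lower semi-continuous in the state. All costs are bounded from below, and the cost of standing still obeys a bound that is integrable for the initial distribution.

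For running costs that are also differentiable and strictly convex in the velocity, we settle the open question of whether the Hamilton–Jacobi and continuity equations characterize the mild solutions. They do not, but they do once one complementarity condition is added at each vertex. We also show that the value function is the only continuous viscosity solution, bounded from below, that attains the possibly discontinuous terminal cost pointwise.

**MSC codes.** 35F21, 35Q89, 35R02, 49L25, 49N60, 49N80, 91A16.

## 1. Introduction

This paper concerns deterministic mean field games (MFGs) in which the agents move on a network and choose their velocity. The costs depend non-locally on the distribution of states. Costs on different edges are unrelated, and waiting at a vertex has a cost of its own.

In the Euclidean theory of Lasry and Lions [14], an equilibrium is described by a Hamilton–Jacobi equation coupled with a continuity equation. On a network, mass can accumulate and split at the vertices, so it is natural to start from the Lagrangian formulation that Cannarsa and Capuani [9] used for state constraints. A *relaxed equilibrium* is a probability measure on trajectories which is carried by optimal ones. Its value function $u$ and its flow of marginals $m$ form a *mild solution*.

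This approach was developed by Achdou, Mannucci, Marchi and Tchou [1] for quadratic costs on a junction, and by Achdou, Marchi and Tchou [2] for more general costs on finite networks. The main result of the latter paper, [2, Theorem 3.2], has two parts. First, equilibria exist if the initial distribution has compact support and the running costs are $C^1$, strictly convex in the velocity $a$, and of order $|a|^p$, with matching bounds on their derivatives. Second, if the terminal cost is also $C^1$ on each edge, there are equilibria supported on Lipschitz trajectories. In the second case, mild solutions are shown to solve a system of PDEs. Two questions are left open in [2]:

- Does this system characterize the mild solutions (Remark 3.11 there)?
- Does the Hamilton–Jacobi problem have a unique solution when the terminal cost is discontinuous (Section 2.7.2 there, see also [1, Remark 2.37])?

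We strengthen the existence theorem and answer both questions.

1. **Existence and Lipschitz regularity (Theorem 3.2).** Equilibria exist, and all are supported on Lipschitz trajectories, for a terminal cost that is merely lower semi-continuous in the state. Thus the second conclusion of [2, Theorem 3.2] already holds under the assumptions of the first. Power growth, differentiability, strict convexity, finiteness of the network and compactness of the initial support are not needed either. We keep continuity in the measure, lower bounds on the costs, convexity and superlinearity in the velocity, a Lipschitz condition in the state on each edge, and an integrable bound on the cost of standing still.

2. **Uniqueness for the Hamilton–Jacobi problem (Theorem 2.8).** For the same costs, the value function is the unique continuous viscosity solution that is bounded from below and converges pointwise to the terminal cost.

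3. **Characterization (Proposition 3.4 and Theorem 3.5).** The system of [2] may have a continuum of solutions when the game has a single equilibrium. For running costs that are differentiable and strictly convex in the velocity, the mild solutions are exactly those solutions for which, at each vertex $O$,
$$m(t)(\{O\})\,\big(\partial_t u(O,t)+L_O[m(t)]\big)=0\quad\text{for a.e. }t,$$
where $L_O$ is the cost of waiting at $O$.

The closest recent work on the control problem is that of Pozza [16]. He obtains Lipschitz minimizers and a representation formula for superlinear Hamiltonians on locally finite networks, under a Lipschitz-type condition in time. That condition is not available here, since time enters the costs through $m(t)$ and the dependence on the measure is only continuous. Comparison principles on networks are proved by Imbert and Monneau [13], see also the book [5]. Briani [8] allows measurable time dependence on a junction with two edges, for Lipschitz data and Hamiltonians that are Lipschitz in the gradient. In Euclidean space, lower semi-continuous data were treated by Barron and Jensen [6]. Complementarity conditions of a similar nature occur in Bertucci's work on optimal stopping MFGs [7].

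Our Lipschitz estimate does not use the transversality condition, which is the reason for the smoothness of the terminal cost in [1, 2]. Within an edge, the mean velocity of an optimal trajectory controls its maximal speed. The mean velocity is bounded between any two consecutive visits to the vertices, so only the first and last pieces of the trajectory remain. If one of these were very fast, the agent would gain by borrowing time from the neighbouring part. For the characterization, we use the superposition principle, as is done for Euclidean MFGs in [10], and compute the exact excess cost of an arbitrary integral curve of the optimal feedback.

Section 2 deals with the optimal control problem for a given flow of measures. Section 3 applies these results to the game.

### 1.1 Notation

**Networks.** A network $\mathcal N\subset\mathbb R^D$ is a connected union of edges $J_i$, which are closed segments or closed half-lines. Two edges meet at most at a common endpoint, and every bounded set meets finitely many edges. The set of endpoints, or vertices, is $\mathcal V$. The *star* of $O\in\mathcal V$ is the union of $\{O\}$ and the interiors of the adjacent edges.

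Each edge is identified with an interval by arclength. When we work at a vertex $O$, the adjacent edges are oriented away from $O$, which has coordinate $0$.

Let $d$ be the geodesic distance. We fix $O_*\in\mathcal V$ and set $\rho(x)=d(x,O_*)$. The balls $B_r=\{\rho\le r\}$ are compact.

**Functions.** A function belongs to $C^1(\mathcal N\times(0,T))$ if it is continuous and its restriction to each $J_i\times(0,T)$ is $C^1$. At a vertex, $\partial_x\varphi$ is the list of the derivatives along the adjacent edges.

**Measures.** The space $\mathcal P_1$ consists of the probability measures $m$ on $\mathcal N$ with $M(m):=\int\rho\,dm<\infty$, and carries the Kantorovich–Rubinstein distance. We set $\Gamma=C([0,T];\mathcal N)$ and $e_t(y)=y(t)$. For a probability measure $\mu$ on $\Gamma$, we write $m^\mu(t)=e_t\sharp\mu$.

## 2. Optimal control problems on $\mathcal N$

### 2.1 Setting and assumptions

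**Admissible trajectories.** These are the absolutely continuous curves $y$ with values in $\mathcal N$. One has $y'=0$ a.e. on $\{y\in\mathcal V\}$, and elsewhere $y'$ is viewed as a scalar. An *excursion* of $y$ is the closure of a connected component of $\{y\notin\mathcal V\}$. It is a *loop* if $y$ maps both of its endpoints to the same vertex.

**The costs.** Fix a convex nondecreasing function $\vartheta:\mathbb R_+\to\mathbb R_+$ with $\vartheta(0)=0$ and $\vartheta(w)/w\to\infty$ as $w\to\infty$. The following assumptions hold throughout Section 2.

- **[H1]** The functions $\ell_i\in C(J_i\times\mathbb R\times[0,T])$ are convex in $a$, and $\ell_i(x,a,t)\ge\vartheta(|a|)$. The functions $\ell_O\in C([0,T])$ satisfy $0\le \ell_O(t)\le\ell_i(O,0,t)$ whenever $O\in J_i$.
- **[H2]** For every $r$ there is $C_r$ such that, for all $i,a,t$ and $x,x'\in J_i\cap B_r$,
$$\ell_i(x',a,t)\le\ell_i(x,a,t)+C_r|x-x'|\,\big(1+\ell_i(x,a,t)\big).$$
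- **[H3]** The terminal cost $g:\mathcal N\to\mathbb R_+$ is lower semi-continuous and locally bounded.

The next assumption is made only where indicated.

- **[H4]** The functions $\ell_i$ are differentiable and strictly convex in $a$.

Nonnegativity is a normalization, since constants can be added to the costs. Choose nondecreasing functions $\Theta_r$ such that $\ell_i(x,a,t)\le\Theta_r(|a|)$ and $g(x)\le\Theta_r(0)$ for $x\in B_r$. A constant is called *structural* if it depends only on $\mathcal N$, $T$, $\vartheta$, $(C_r,\Theta_r)_r$ and the parameters indicated.

Let $L(x,a,t)$ equal $\ell_i(x,a,t)$ in the interior of $J_i$, and $\ell_O(t)$ at a vertex $O$. The action, the cost and the value function are
$$\mathcal A(y;I)=\int_I L(y,y',s)\,ds,\qquad \mathcal J_t(y)=\mathcal A(y;[t,T])+g(y(T)),\qquad u(x,t)=\inf_{y(t)=x}\mathcal J_t(y).$$

Two elementary facts will be used often. For each $\varepsilon>0$ there is $c_\varepsilon\ge0$ with
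$$w\le\varepsilon\vartheta(w)+c_\varepsilon\qquad\text{for all }w\ge0.\tag{2.1}$$
Also, if $x,x'\in B_r$, the constant speed geodesic that joins them during an interval $I$ has action at most
$$|I|\,\Theta_{2r}\big(d(x,x')/|I|\big).\tag{2.2}$$

### 2.2 Existence of optimal trajectories

For fixed costs, versions of the next lemma are [2, Lemma 2.6] and [16, Theorem 3.4].

**Lemma 2.1.** *Let $(\ell_i^n,\ell_O^n)$ satisfy [H1] with the same $\vartheta$ and converge locally uniformly to $(\ell_i,\ell_O)$. Denote their actions by $\mathcal A^n$. If admissible trajectories $y_n$ converge uniformly to $y$ on a compact interval $I$, and $\liminf\mathcal A^n(y_n;I)<\infty$, then $y$ is admissible and $\mathcal A(y;I)\le\liminf\mathcal A^n(y_n;I)$.*

*Proof.* We may assume that the actions converge. The $y_n'$ are then equi-integrable, so $y$ is admissible. After splitting $I$ into finitely many intervals, we may assume that $y$ and, for $n$ large, $y_n$ stay in a compact subset of the star of one vertex $O$.

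For $J_i\ni O$, let $z^i(s)$ be the coordinate of $y(s)$ if $y(s)\in J_i$, and $0$ otherwise. Define $z_n^i$ likewise. Then $z_n^i\to z^i$ uniformly and $\dot z_n^i\rightharpoonup\dot z^i$ weakly in $L^1$. Let $\pi_i(s)$ be the right derivative of $\ell_i(z^i(s),\cdot,s)$ at $\dot z^i(s)$. It is bounded on
$$I_k=\{s\in I:\ |y'(s)|\le k,\ d(y(s),O)\notin(0,1/k)\}.$$
Given $\varepsilon>0$, for $n$ large we have
$$\ell_i^n(z_n^i,a,s)\ge\ell_i(z^i,\dot z^i,s)+\pi_i(s)(a-\dot z^i)-\varepsilon\qquad\text{for all }s\in I_k,\ a\in\mathbb R.$$
For large $|a|$ this follows from superlinearity, and for bounded $|a|$ from convexity and uniform convergence. Hence, for $n$ large and a.e. $s\in I_k$,
$$L^n(y_n,y_n',s)\ge L(y,y',s)+\sum_i\pi_i(s)(\dot z_n^i-\dot z^i)-\varepsilon .$$
Indeed, where $y\ne O$, both curves lie in the interior of the same edge. Where $y=O$, all the $\dot z^i$ vanish. There we use $\ell_i(O,0,s)\ge\ell_O(s)$ if $y_n\neq O$, and $\ell_O^n\to\ell_O$ if $y_n=O$.

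Integrate over $I_k$, use $L^n\ge0$ elsewhere, and let $n\to\infty$, $\varepsilon\to0$ and $k\to\infty$ in turn. ∎

**Proposition 2.2.** *There is an optimal trajectory from every $(x,t)\in\mathcal N\times[0,T)$. For each $R$ there are structural constants $E$ and $r$ such that every optimal trajectory starting in $B_R$ has action at most $E$ and stays in $B_r$. Moreover,*
$$\lim_{t\to T}u(x,t)=\liminf_{(x',t)\to(x,T)}u(x',t)=g(x)\qquad\text{for all }x\in\mathcal N.\tag{2.3}$$

*Proof.* Standing still gives, for $x\in B_R$,
$$0\le u(x,t)\le g(x)+(T-t)\Theta_R(0)\le E:=(T+1)\Theta_R(0).\tag{2.4}$$
Minimizing sequences have equi-integrable derivatives. Ascoli's theorem, Lemma 2.1 and [H3] therefore give a minimizer. By (2.1), its length is at most $\varepsilon E+c_\varepsilon(T-t)$. This provides $r$, and shows that the length tends to $0$ as $t\to T$. Then (2.3) follows from (2.4), $L\ge0$ and [H3]. ∎

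Concatenating trajectories gives the dynamic programming principle. For every admissible $y$ and $s<s'$,
$$u(y(s),s)\le\mathcal A(y;[s,s'])+u(y(s'),s'),\tag{2.5}$$
with equality if $y$ is optimal.

### 2.3 Optimality conditions in an edge

In Sections 2.3 and 2.4, $y$ is optimal from $(x,t)\in B_R\times[0,T)$, the constants $E,r$ are those of Proposition 2.2, and $\Theta=\Theta_{2r}$. When $y(s)$ is interior to $J_i$, let $\pi^-(s)\le\pi^+(s)$ be the one-sided derivatives of $\ell_i(y(s),\cdot,s)$ at $y'(s)$.

The next lemma is a form of the classical Euler–Lagrange condition under a Tonelli–Morrey hypothesis, see e.g. [11].

**Lemma 2.3.** *Suppose that $y$ stays in the interior of $J_i$ on a compact interval $I'$. Let $A,B\subset I'$ be disjoint sets of positive measure on which $y'$ is bounded. Then*
$$\frac1{|B|}\int_B\pi^-\le\frac1{|A|}\int_A\pi^++C_{r+1}\big(|I'|+\mathcal A(y;I')\big).$$

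*Proof.* Let $\eta$ vanish outside $I'$ and satisfy $\eta'=\mathbf 1_A/|A|-\mathbf 1_B/|B|$, so that $|\eta|\le1$. For small $\varepsilon>0$, the curve $y+\varepsilon\eta$ is admissible. Optimality and [H2] give
$$0\le\int_{A\cup B}\big[\ell_i(y,y'+\varepsilon\eta',s)-\ell_i(y,y',s)\big]ds+\varepsilon C_{r+1}\int_{I'}\big(1+\ell_i(y,y'+\varepsilon\eta',s)\big)ds .$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. Dominated convergence applies because $\eta'=0$ outside $A\cup B$ and $y'$ is bounded on $A\cup B$. ∎

For an excursion $I=[s_1,s_2]$, set $\delta_I=|y(s_2)-y(s_1)|$ and $w_I=\delta_I/|I|$. For $c\ge0$, set
$$\beta(c)=\sup\{w\ge0:\ \vartheta(w)\le cw\}<\infty .$$

**Lemma 2.4.** *Let $C=\Theta(0)+C_{r+1}(T+E)$. If $I$ is an excursion with $w_I\le w$, then*
$$\|y'\|_{L^\infty(I)}\le\Psi(w):=1+w+\beta\Big(C+\frac{\Theta(2w+1)}{w+1}\Big).$$

*Proof.* The set $\{y'\le w\}\cap I$ has positive measure. On it, convexity bounds $\pi^+$ by the slope of $\ell_i$ between $a=w$ and $a=2w+1$. Thus $\pi^+\le\Theta(2w+1)/(w+1)$ there.

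Suppose that $\{y'\ge W\}\cap I$ has positive measure for some $W>1+w$. On this set, $\pi^-\ge(\vartheta(W)-\Theta(0))/W$. Applying Lemma 2.3 to suitable subsets of these two sets gives
$$\frac{\vartheta(W)}W\le C+\frac{\Theta(2w+1)}{w+1}.$$
Hence $y'\le\Psi(w)$ a.e. in $I$. The lower bound follows by reversing the orientation of the edge. ∎

### 2.4 Lipschitz bounds for optimal trajectories

**Theorem 2.5.** *Assume [H1]–[H3]. For $R>0$ and $\Delta\in(0,T]$, there is a structural constant $V=V(R,\Delta)$ such that every optimal trajectory from $(x,t)\in B_R\times[0,T-\Delta]$ satisfies $\|y'\|_{L^\infty(t,T)}\le V$.*

*If $\vartheta(w)=cw^p$ and $\Theta_r(w)=C_r'(1+w^p)$ with $p>1$, one can take $V=C(R)\,\Delta^{-1/p}$.*

*Proof.* By Lemma 2.4, it suffices to bound $w_I$ for every excursion $I$. If $w_I>0$, Jensen's inequality gives
$$\delta_I\,\frac{\vartheta(w_I)}{w_I}=|I|\,\vartheta(w_I)\le\mathcal A(y;I)\le E.\tag{2.6}$$

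*Case 1: both endpoints of $I$ are mapped to vertices.* Let $l>0$ be a lower bound for the lengths of the edges that meet $B_r$. Either $\delta_I=0$ or $\delta_I\ge l$. In both cases $w_I\le\beta(E/l)$.

*Case 2: $|I|\ge\Delta/3$.* Then $\vartheta(w_I)\le3E/\Delta$.

Let $w_0$ be a structural bound for $w_I$ in these two cases, and set $W=\Psi(w_0)\ge1$. At most two excursions remain. Each of them contains $t$ or $T$ and has length less than $\Delta/3$. Outside them, $|y'|\le W$ a.e.

*Case 3: $I$ is one of the remaining excursions.* We may assume $w_I>W$. If $\delta_I>W\Delta/3$, then (2.6) gives
$$w_I\le\beta\big(3E/(W\Delta)\big).$$
Otherwise, let $I'\subset[t,T]$ be the interval adjacent to $I$ of length $\delta_I/W\le\Delta/3$. It does not overlap the other remaining excursion, so $|y'|\le W$ on $I'$. The positions of $y$ at the two ends of $I\cup I'$ are therefore at distance at most $2\delta_I$. Since $|I|<\delta_I/W$, we also have
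$$\delta_I/W\le|I\cup I'|\le2\delta_I/W.$$
Replace $y$ on $I\cup I'$ by a geodesic. Optimality, (2.2) and (2.6) yield
$$\delta_I\,\frac{\vartheta(w_I)}{w_I}\le\mathcal A(y;I\cup I')\le\frac{2\delta_I}W\,\Theta(2W).$$
Thus $w_I\le\beta(2\Theta(2W)/W)$, which proves the first statement.

In the case of power growth, $\beta(c)$ is a multiple of $c^{1/(p-1)}$, and $w\le\Psi(w)\le C(1+w)$. We can take $w_0=C\Delta^{-1/p}$, so that $W$ is comparable to $\Delta^{-1/p}$. Both bounds in Case 3 are then at most $C\Delta^{-1/p}$. ∎

**Remark 2.6.** The exponent $1/p$ is optimal. Take $L=|a|^p$, $g(O)=0$ and $g=1$ elsewhere. From distance $(\Delta^{p-1}/2)^{1/p}$ at time $T-\Delta$, reaching $O$ costs $1/2$. The optimal trajectory therefore does so, and its speed is $(2\Delta)^{-1/p}$.

### 2.5 Properties of the value function

#### 2.5.1 Lipschitz continuity

**Proposition 2.7.** *The function $u$ is locally Lipschitz continuous in $\mathcal N\times[0,T)$. For each vertex $O$, the function*
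$$\lambda_O(t)=\partial_tu(O,t)+\ell_O(t)$$
*is a.e. nonnegative and belongs to $L^1(0,T)$.*

*Proof.* Take distinct points $(x,t),(x',t')\in B_R\times[0,T-\Delta]$ with $\delta:=d(x,x')+|t-t'|\le\Delta/2$. Let $y$ be optimal from $(x,t)$. The geodesic from $(x',t')$ to $(y(t+2\delta),t+2\delta)$ lasts between $\delta$ and $3\delta$, and has speed at most $1+2V$. By (2.2) and (2.5),
$$u(x',t')\le C\delta+u(y(t+2\delta),t+2\delta)\le C\delta+u(x,t).$$
Exchanging the two points gives the Lipschitz bound.

The sign of $\lambda_O$ comes from (2.5) with $y\equiv O$. Its integrability then follows from the boundedness of $u(O,\cdot)$. ∎

#### 2.5.2 The Hamilton–Jacobi problem

Set
$$H_i(x,q,t)=\sup_{a\in\mathbb R}\{-qa-\ell_i(x,a,t)\},\qquad H_i^\downarrow(O,q,t)=\sup_{a\ge0}\{-qa-\ell_i(O,a,t)\},$$
$$H_O\big((q_i)_i,t\big)=\max\Big(-\ell_O(t),\ \max_{i:\,O\in J_i}H_i^\downarrow(O,q_i,t)\Big).$$
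Each $H_i$ is continuous, convex in $q$, and locally uniformly coercive. Under [H4], $\partial_qH_i$ exists and is continuous, and $a=-\partial_qH_i(x,q,t)$ is equivalent to $q=-\partial_a\ell_i(x,a,t)$.

As in [2, 13], we consider
$$\begin{cases}-\partial_tu+H_i(x,\partial_xu,t)=0&\text{in }(J_i\setminus\mathcal V)\times(0,T),\\ -\partial_tu+H_O(\partial_xu,t)=0&\text{on }\{O\}\times(0,T),\quad O\in\mathcal V.\end{cases}\tag{2.7}$$
A continuous function is a viscosity subsolution (supersolution) if the left-hand side is $\le0$ ($\ge0$) for every $\varphi\in C^1(\mathcal N\times(0,T))$ that touches it locally from above (below).

**Theorem 2.8.** *Assume [H1]–[H3]. The value function is the unique viscosity solution of (2.7) that is continuous on $\mathcal N\times[0,T)$, is bounded from below, and tends to $g(x)$ as $t\to T$ for every $x\in\mathcal N$.*

For $\gamma\ge0$, call a locally Lipschitz function $v$ a *$\gamma$-subsolution* if
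$$-\partial_tv+H_i(x,\partial_xv,t)\le-\gamma\ \text{ a.e. in the edges},\qquad -\partial_tv(O,t)-\ell_O(t)\le-\gamma\ \text{ for all }O\text{ and a.e. }t.$$
The following lemma uses regularization in time, a familiar device for junction problems [5, 15].

**Lemma 2.9.** *Let $\tilde u$ be a viscosity supersolution. Let $v$ be a $\gamma$-subsolution, with $\gamma>0$, in an open subset $U$ of $\mathcal N\times(0,T)$. Then $\tilde u-v$ has no local minimum in $U$.*

*Proof.* Suppose that there is one at $(\bar x,\bar t)$. Subtract $|x-\bar x|^2+(t-\bar t)^2$ from $v$ and shrink $U$. The minimum is now strict, and $v$ is a $\gamma/2$-subsolution.

If $\bar x\notin\mathcal V$, mollify $v$ in $(x,t)$. By Jensen's inequality and the continuity of $H_i$, the result $v_\varepsilon$ is a smooth $\gamma/4$-subsolution near $(\bar x,\bar t)$ for $\varepsilon$ small. Since $\tilde u-v_\varepsilon$ has a local minimum near $(\bar x,\bar t)$, this contradicts the supersolution property.

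If $\bar x=O$, mollify in $t$ only. Again $v_\varepsilon$ is a $\gamma/4$-subsolution, and $\tilde u-v_\varepsilon$ has a local minimum near $(O,\bar t)$. By the first case, this minimum is at a point $(O,t_\varepsilon)$.

The derivative $\partial_tv_\varepsilon$ is continuous. Let $e$ be its value at $(O,t_\varepsilon)$. Then $-\ell_O(t_\varepsilon)\le e-\gamma/4$, and near $(O,t_\varepsilon)$ we have
$$H_i(O,\partial_xv_\varepsilon,t_\varepsilon)\le e-\gamma/8\quad\text{a.e. in each adjacent edge.}$$
Let $q_i$ be the least number with $H_i(O,q_i,t_\varepsilon)\le e-\gamma/8$. Then $\partial_xv_\varepsilon\ge q_i$ a.e. in $J_i$ near $(O,t_\varepsilon)$. Hence the $C^1$ function
$$\varphi(x,t)=v_\varepsilon(O,t)+q_i\,d(x,O),\qquad x\in J_i,$$
touches $v_\varepsilon$ from below at $(O,t_\varepsilon)$, and $\tilde u-\varphi$ has a local minimum there. But $H_i^\downarrow\le H_i$ gives $-e+H_O((q_i)_i,t_\varepsilon)\le-\gamma/8$, a contradiction. ∎

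*Proof of Theorem 2.8.*

**Step 1: $u$ is a solution.** Its continuity and terminal behaviour are already known. The subsolution inequalities follow from (2.5) along trajectories with constant velocity, together with $\ell_O\le\ell_i(O,0,\cdot)$.

Let $\varphi$ touch $u$ from below at $(O,t)$, with $\partial_x\varphi(O,t)=(q_i)_i$, and let $y$ be optimal from $(O,t)$. Split $[t,t+\tau]$ into the set $A_O$ where $y=O$ and the sets $A_i$ where $y$ is interior to $J_i$. Since $y$ is Lipschitz, equality in (2.5) gives
$$0\ge\tau\,\partial_t\varphi(O,t)+|A_O|\,\ell_O(t)+\sum_i\int_{A_i}\big(q_iy'+\ell_i(O,y',t)\big)ds+o(\tau).$$
We have $\int_{A_i}y'\ge0$, because $y$ starts at $O$. By Jensen's inequality, the $i$-th integral is thus at least $-|A_i|H_i^\downarrow(O,q_i,t)$. Hence $-\partial_t\varphi+H_O\ge0$. Inside an edge, the same expansion and the definition of $H_i$ give the supersolution inequality.

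Now let $\tilde u$ be any solution as in the statement.

**Step 2: $\tilde u$ satisfies (2.5) for Lipschitz $y$ and $0<s<s'<T$.** Suppose first that $y$ is either a $C^1$ curve interior to an edge or constantly equal to a vertex. A continuous function of one variable is nondecreasing if all the $C^1$ functions that touch it from above have nonnegative derivative at the contact point. It therefore suffices to show
$$-\psi'(s_0)\le L(y(s_0),y'(s_0),s_0)$$
whenever $\psi\in C^1$ and $\tilde u(y(\cdot),\cdot)-\psi$ has a strict local maximum at $s_0$.

In the first case, $\tilde u(x,s)-\psi(s)-(x-y(s))^2/(2\varepsilon)$ has local maxima $(x_\varepsilon,s_\varepsilon)\to(y(s_0),s_0)$. With $q=(x_\varepsilon-y(s_\varepsilon))/\varepsilon$, the subsolution inequality gives
$$-\psi'(s_\varepsilon)\le-qy'(s_\varepsilon)-H_i(x_\varepsilon,q,s_\varepsilon)\le\ell_i(x_\varepsilon,y'(s_\varepsilon),s_\varepsilon).$$
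In the second case, use $\tilde u(x,s)-\psi(s)-d(x,O)/\varepsilon$. Coercivity forces $x_\varepsilon=O$ for small $\varepsilon$, and then $-\psi'(s_\varepsilon)\le\ell_O(s_\varepsilon)$. In both cases we let $\varepsilon\to0$.

By mollification, (2.5) extends to Lipschitz curves interior to an edge. By continuity, it extends to any single excursion. For a general Lipschitz $y$, all but finitely many excursions are loops. Enumerate the loops, and replace those after the $n$-th by a rest at the corresponding vertex. The resulting curve is a finite concatenation of pieces already treated. It has the same endpoints as $y$, and its action tends to that of $y$. This proves the claim.

In particular, for $x,x'\in B_r$ and $0<s<s'<T$,
$$\tilde u(x,s)\le\tilde u(x',s')+(s'-s)\,\Theta_{2r}\big(d(x,x')/(s'-s)\big).\tag{2.8}$$

**Step 3: $\tilde u\le u$.** Let $y$ be optimal from $(x,t)$, with $t>0$ and $|y'|\le V$. Apply (2.8) to the points $y(s)$ and $y(T)$, and let $s'\to T$. Together with Step 2, this gives
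$$\tilde u(x,t)\le\mathcal A(y;[t,s])+g(y(T))+(T-s)\Theta_{2r}(2V).$$
Now let $s\to T$.

**Step 4: $\tilde u\ge u$.** In (2.8), take the lower limit as $(x',s')\to(x,T)$, and then let $s\to T$. We obtain
$$\liminf_{(x',s')\to(x,T)}\tilde u(x',s')\ge g(x).\tag{2.9}$$

Choose continuous functions $0\le g_k\uparrow g$, and let $u_k$ be the corresponding value functions. Then $u_k\uparrow u$. Indeed, optimal trajectories for $u_k(x,t)$ have a uniformly convergent subsequence, with limit $y$, and Lemma 2.1 gives $\lim_ku_k(x,t)\ge\mathcal A(y;[t,T])+g_j(y(T))$ for every $j$.

Suppose that $\tilde u(x_0,t_0)<u_k(x_0,t_0)=:A$ for some $k$ and some $t_0\in(0,T)$. The set of $0$-subsolutions is convex and is stable under pairwise minima. It contains the constants, and it contains $u_k$ by Step 1 and Proposition 2.7. It also contains $\chi=-\rho(x)-c_1(T-t)$, because (2.1) gives $H_i\le c_1$ for $|q|\le1$. Hence, for $\delta\in(0,1)$,
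$$v=(1-\delta)\min(u_k,A)+\delta\chi-\delta/t$$
is a $\delta/T^2$-subsolution.

For small $\delta$, the function $\tilde u-v$ is negative at $(x_0,t_0)$. It tends uniformly to $+\infty$ as $\rho(x)\to\infty$ or $t\to0$. Its lower limit at every point $(x,T)$ is nonnegative, by (2.9) and by (2.4) for $u_k$. It therefore attains its minimum in $\mathcal N\times(0,T)$, which contradicts Lemma 2.9.

Thus $\tilde u=u$ for $t>0$, and for $t=0$ by continuity. ∎

#### 2.5.3 Behaviour of $u$ along trajectories

In this subsection we assume [H4]. Let $y$ be optimal on $[t,T]$. By Lemma 2.3 and Theorem 2.5, the function $\partial_a\ell_i(y,y',\cdot)$ agrees a.e. on each excursion with a Lipschitz function, whose constant does not depend on the excursion. Since $\partial_qH_i$ is continuous, $y$ is $C^1$ on each excursion, and $y'$ has a common modulus of continuity on all of them.

At each $s\in(t,T)$, one of the following holds.

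- **(a)** An excursion in some $J_i$ contains a right neighbourhood of $s$. With $a=y'(s^+)$, we set $\mathcal E^+(s)=a\,\partial_a\ell_i(y(s),a,s)-\ell_i(y(s),a,s)$.
- **(b)** $y(s)=O\in\mathcal V$, and $s$ is a limit from the right of times at which $y=O$. We set $\mathcal E^+(s)=-\ell_O(s)$.

The energy $\mathcal E^-(s)$ is defined in the same way from the left.

The argument for (i) below is the classical one for calibrated curves [12]. Part (ii) is a Weierstrass–Erdmann condition at the vertices.

**Proposition 2.10.** *Assume [H1]–[H4]. Let $y$ be optimal on $[t,T]$, and let $s\in(t,T)$.*

*(i) If $y(s)$ is interior to $J_i$, then $u$ is differentiable at $(y(s),s)$ and*
$$y'(s)=-\partial_qH_i\big(y(s),\partial_xu(y(s),s),s\big).\tag{2.10}$$

*(ii) If $y(s)=O\in\mathcal V$, then $u(O,\cdot)$ is differentiable at $s$, and $\partial_tu(O,s)=\mathcal E^-(s)=\mathcal E^+(s)$.*

*Proof.* Set $x=y(s)$. In case (a), let $q=-\partial_a\ell_i(x,a,s)$. The function $\Phi(\xi,\tau)=\tau\ell_i(x,\xi/\tau,s)$ is differentiable at $(a,1)$, with gradient $-(q,\mathcal E^+)$.

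Take $(\xi,\tau)$ small, with $\xi=0$ if $x\in\mathcal V$. Fix $k\ge2$ and put $\sigma=k(|\xi|+|\tau|)$. Join $(x+\xi,s+\tau)$ to $(y(s+\sigma),s+\sigma)$ at constant velocity. By (2.5),
$$u(x+\xi,s+\tau)-u(x,s)\le\sigma\big[\Phi(a-\xi/\sigma,1-\tau/\sigma)-\Phi(a,1)\big]+o(\sigma).$$
Letting $(\xi,\tau)\to0$ and then $k\to\infty$, we find
$$u(x+\xi,s+\tau)-u(x,s)\le q\xi+\mathcal E^+\tau+o(|\xi|+|\tau|).\tag{2.11}$$

In case (b), the excursions just to the right of $s$ are short loops, and $y'$ vanishes somewhere in each of them. Hence $\|y'\|_{L^\infty(s,s+\tau)}\to0$ as $\tau\downarrow0$. For $\tau>0$, Proposition 2.7 and [H1] then give
$$u(O,s+\tau)=u(y(s+\tau),s+\tau)+o(\tau)\le u(O,s)-\tau\ell_O(s)+o(\tau).$$
For $\tau<0$, the same upper bound follows by waiting at $O$. So (2.11) holds with $\xi=0$.

Now argue to the left of $s$. In case (a), join $(y(s-\sigma),s-\sigma)$ to $(x+\xi,s+\tau)$. In case (b), exchange the roles of the two signs of $\tau$. This gives the inequality opposite to (2.11), with the left-hand values of $q$ and $\mathcal E$.

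A function that has both a supergradient and a subgradient at a point is differentiable there, and the two coincide. Both statements follow. ∎

The converse of (i) fails: a solution of (2.10) need not be optimal. The next lemma measures by how much.

**Lemma 2.11.** *Assume [H1]–[H4]. Let $y$ be admissible on $[0,T]$. Suppose that, for a.e. $s$ with $y(s)\notin\mathcal V$, the derivative $\partial_xu(y(s),s)$ exists and (2.10) holds. Then*
$$\mathcal J_0(y)-u(y(0),0)=\sum_{O\in\mathcal V}\int_{\{y=O\}}\lambda_O(s)\,ds.\tag{2.12}$$

*Proof.* The function $f(s)=u(y(s),s)$ is bounded and locally absolutely continuous on $[0,T)$. A.e. on $\{y=O\}$ we have $f'=\partial_tu(O,\cdot)$, hence $f'+L=\lambda_O$.

Let $s$ be a time at which $x=y(s)$ is interior to $J_i$, the functions $y$ and $f$ are differentiable, $q=\partial_xu(x,s)$ exists, and (2.10) holds. Set $a=y'(s)$, so that $H_i(x,q,s)=-qa-\ell_i(x,a,s)$. Inequality (2.5) along the line of slope $a$, together with the Lipschitz continuity of $u$, gives $f'(s)\ge-\ell_i(x,a,s)$.

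For the opposite inequality, let $z$ be optimal from $(y(s-\tau),s-\tau)$. By Theorem 2.5, its speed is bounded independently of small $\tau>0$. In particular, $z$ stays within $O(\tau)$ of $x$ until time $s$. Therefore
$$\begin{aligned}f(s-\tau)&=\int_{s-\tau}^s\ell_i(x,z'(\sigma),s)\,d\sigma+u(z(s),s)+o(\tau)\\&\ge-q\big(z(s)-y(s-\tau)\big)-\tau H_i(x,q,s)+f(s)+q\big(z(s)-x\big)+o(\tau)\\&=f(s)+\tau\,\ell_i(x,a,s)+o(\tau).\end{aligned}$$
Thus $f'+L=0$ a.e. on $\{y\notin\mathcal V\}$. For $T'<T$, integration gives
$$\mathcal A(y;[0,T'])+f(T')-f(0)=\sum_O\int_{\{y=O\}\cap[0,T']}\lambda_O .$$
The curve $y$ visits finitely many vertices and $\lambda_O\in L^1$, so $\mathcal A(y;[0,T])<\infty$. Then (2.5) gives $\limsup_{T'\to T}f(T')\le g(y(T))$, while (2.3) gives $\liminf_{T'\to T}f(T')\ge g(y(T))$. Letting $T'\to T$ proves (2.12). ∎

## 3. Mean field games

### 3.1 Setting and assumptions

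**Costs.** Fix $m_0\in\mathcal P_1$. The data are the running costs $L_i[m](x,a)$ on the edges, the waiting costs $L_O[m]$, and the terminal cost $G[m](x)$. The first two are glued into $L[m]$ as in Section 2.1. Throughout Section 3 we assume the following.

- **[M1]** Each $L_i$ is continuous on $\mathcal P_1\times J_i\times\mathbb R$, convex in $a$, and at least $\vartheta(|a|)$. Each $L_O$ is continuous on $\mathcal P_1$, and $0\le L_O[m]\le L_i[m](O,0)$ whenever $O\in J_i$.
- **[M2]** The functions $L_i[m]$ satisfy the inequality in [H2], with constants that are uniform for $m$ in compact subsets of $\mathcal P_1$.
- **[M3]** The function $G\ge0$ is lower semi-continuous on $\mathcal P_1\times\mathcal N$, and continuous in $m$ for each $x$.
- **[M4]** There is a continuous, $m_0$-integrable function $h$ such that, for all $m$ and $x$,
$$L[m](x,0)+G[m](x)\le h(x)\,(1+M(m)).$$

In Sections 3.3 and 3.4 we also assume:

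- **[M5]** The functions $L_i[m](x,\cdot)$ are differentiable and strictly convex.

For a flow $m\in C([0,T];\mathcal P_1)$, the costs $L[m(t)]$ and $G[m(T)]$ satisfy [H1]–[H3]. The same $C_r$ and $\Theta_r$ serve for all flows with values in a given compact subset of $\mathcal P_1$. We denote the cost on $[0,T]$ by $\mathcal J^m$, the value function by $u^m$, and the set of all optimal trajectories on $[0,T]$ by $\mathrm{Opt}(m)$.

**Examples.** The setting of [2], with its assumption $[H_{MFG,1}]$ alone, satisfies [M1]–[M5] once constants are added to the costs. Only [M4] needs a comment. Subdivide the segment from $\delta_{O_*}$ to $m$ into pieces of small fixed length, and apply to each piece the modulus of continuity in $m$ assumed in [2]. This gives the bound with a locally bounded $h$, which can be taken continuous, and $m_0$ has compact support there.

Costs outside that setting include
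$$L_i[m](x,a)=\kappa_i[m](x)\,\phi_i[m](a)+f_i[m](x),$$
with $\kappa_i\ge1$ and $f_i\ge0$ continuous, bounded and uniformly Lipschitz in $x$. Here $\phi_i$ may be $|a|\log(1+|a|)$ on some edges, $e^{a^2}$ on others, and $|a|^{p_i[m]}$ on the rest, with continuous exponents $p_i\ge p_0>1$. The terminal cost may be a fixed penalty for missing a closed target set.

**Definition 3.1.** A probability measure $\mu$ on $\Gamma$ is a *relaxed equilibrium* if $m^\mu\in C([0,T];\mathcal P_1)$, $m^\mu(0)=m_0$, and $\operatorname{supp}\mu\subset\mathrm{Opt}(m^\mu)$. The pair $(u^{m^\mu},m^\mu)$ is the associated *mild solution*.

In the setting of [2], this agrees with the definition given there, by Theorem 3.2(ii) below.

### 3.2 Existence and regularity of relaxed equilibria

**Proposition 3.1.** *Suppose that $m_n\to m$ in $C([0,T];\mathcal P_1)$, that $y_n\in\mathrm{Opt}(m_n)$, and that $y_n\to y$ uniformly. Then $y\in\mathrm{Opt}(m)$.*

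*Proof.* Choose $z\in\mathrm{Opt}(m)$ with $z(0)=y(0)$. It is Lipschitz by Theorem 2.5. Set $\delta_n=d(y_n(0),y(0))+1/n$. Let $z_n$ follow a geodesic from $y_n(0)$ to $z(\delta_n)$ during $[0,\delta_n]$, and coincide with $z$ afterwards.

The speeds of the $z_n$ are uniformly bounded and $z_n(T)=z(T)$, so $\mathcal J^{m_n}(z_n)\to\mathcal J^m(z)$. By Lemma 2.1 and [M3],
$$\mathcal J^m(y)\le\liminf\mathcal J^{m_n}(y_n)\le\lim\mathcal J^{m_n}(z_n)=\mathcal J^m(z).\qquad∎$$

**Theorem 3.2.** *Assume [M1]–[M4].*

*(i) There exists a relaxed equilibrium.*

*(ii) There is a continuous function $V:\mathcal N\to\mathbb R_+$, depending only on the data, such that $\|y'\|_{L^\infty(0,T)}\le V(y(0))$ for every relaxed equilibrium $\mu$ and every $y\in\operatorname{supp}\mu$.*

*In particular, if $m_0$ has compact support, all equilibria are carried by one compact set of equi-Lipschitz trajectories, and their flows are Lipschitz continuous in $\mathcal P_1$.*

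*Proof.* We first obtain a priori bounds, then apply the fixed point scheme of [9, 1, 2].

**Step 1: length bounds.** Choose $\varepsilon>0$ with $\varepsilon(T+1)\int h\,dm_0\le1/2$, and set
$$K_0=2\big(1+M(m_0)+c_\varepsilon T\big),\qquad\Lambda_K(x)=c_\varepsilon T+\varepsilon(T+1)Kh(x).$$
Then
$$1+M(m_0)+\int\Lambda_K\,dm_0\le\frac{K_0+K}2.\tag{3.1}$$
Let $m$ be a flow with $1+M(m(t))\le K$ for all $t$, and let $y\in\mathrm{Opt}(m)$. Comparison with standing still gives $\int_0^T\vartheta(|y'|)\le(T+1)Kh(y(0))$. By (2.1), the length of $y$ is at most $\Lambda_K(y(0))$.

**Step 2: a compact set of measures.** Let $\mathcal K$ be the closure in $\mathcal P_1$ of the laws of all random points $X'$ such that $d(X,X')\le\Lambda_{K_0}(X)$ for some $X$ with law $m_0$. Since $\rho(X')\le\rho(X)+\Lambda_{K_0}(X)$, these laws have uniformly integrable first moments. Hence $\mathcal K$ is compact. By (3.1), $1+M\le K_0$ on $\mathcal K$.

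Theorem 2.5 provides a continuous function $V$ such that $\|y'\|_\infty\le V(y(0))$ for every flow $m$ in $\mathcal K$ and every $y\in\mathrm{Opt}(m)$. For such flows, $\mathrm{Opt}(m)$ is therefore contained in the closed set
$$\Gamma_*=\Big\{y\text{ admissible}:\ \|y'\|_{L^1}\le\Lambda_{K_0}(y(0)),\ \|y'\|_{L^\infty}\le V(y(0))\Big\}.$$

**Step 3: proof of (ii).** Let $\mu$ be an equilibrium, and set $K=\max_t(1+M(m^\mu(t)))$. Step 1 gives $K\le(K_0+K)/2$, that is, $K\le K_0$. Hence $m^\mu$ takes its values in $\mathcal K$, and $\operatorname{supp}\mu\subset\Gamma_*$.

**Step 4: proof of (i).** Let $\mathcal X$ be the set of probability measures on $\Gamma_*$ with initial marginal $m_0$. It is nonempty and convex. It is narrowly compact, because each set $\Gamma_*\cap\{y(0)\in B_R\}$ is compact.

The map $(\mu,t)\mapsto m^\mu(t)$ is narrowly continuous on $\mathcal X\times[0,T]$, and takes its values in the compact set $\mathcal K$. Hence $\mu\mapsto m^\mu$ is continuous from $\mathcal X$ to $C([0,T];\mathcal P_1)$. Define
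$$\mathcal B(\mu)=\{\nu\in\mathcal X:\ \operatorname{supp}\nu\subset\mathrm{Opt}(m^\mu)\}.$$

These sets are convex. By Propositions 2.2 and 3.1, the map $x\mapsto\{y\in\mathrm{Opt}(m^\mu):y(0)=x\}$ has nonempty values, and its graph over each $B_R$ is compact. It thus has a Borel selection, and the image of $m_0$ under this selection belongs to $\mathcal B(\mu)$.

If $\nu_n\to\nu$ narrowly, each point of $\operatorname{supp}\nu$ is a limit of points of $\operatorname{supp}\nu_n$, see [4, Proposition 5.1.8]. So $\mathcal B$ has a closed graph by Proposition 3.1. The Kakutani–Fan–Glicksberg theorem gives $\mu\in\mathcal B(\mu)$, which is an equilibrium. ∎

### 3.3 The system of PDEs

From now on [M5] holds. Given a flow $m$, the Hamiltonians are those built from $L[m(t)]$.

**Definition 3.2.** A pair $(u,m)$ is a *weak solution* if the following hold.

1. $m\in C([0,T];\mathcal P_1)$ and $m(0)=m_0$.
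2. The function $u\in C(\mathcal N\times[0,T))$ is bounded from below, is a viscosity solution of (2.7), and tends pointwise to $G[m(T)]$ as $t\to T$.
3. The derivative $\partial_xu$ exists $m(t)\,dt$-a.e. outside the vertices. The drift
$$b=-\partial_qH_i(x,\partial_xu,t)\ \text{ in }J_i\setminus\mathcal V,\qquad b=0\ \text{ on }\mathcal V,$$
is $m(t)\,dt$-integrable, and for every compactly supported $\varphi\in C^1(\mathcal N\times(0,T))$,
$$\int_0^T\!\!\int_{\mathcal N}\big(\partial_t\varphi+b\,\partial_x\varphi\big)\,dm(t)\,dt=0.\tag{3.2}$$

**Remark 3.3.** This is the system obtained in [2, Proposition 3.5 and Theorem 3.9]. The latter theorem also lists identities for the fluxes into the edges of a junction. For bounded $b$ and compactly supported $m$, these follow from (3.2).

To see this, test (3.2) with $\psi_\epsilon\varphi$, where $\psi_\epsilon$ is the cutoff of $J_i\setminus\{O\}$ at scale $\epsilon$ used there. Taking $\varphi$ independent of $x$ identifies the flux with $\frac d{dt}m(t)(J_i\setminus\{O\})$. For general $\varphi$, the error term $\int b\,\partial_x\psi_\epsilon\,(\varphi-\varphi(O,t))\,dm(t)$ is bounded by $C\,m(t)(\{0<d(\cdot,O)\le\epsilon\})$, which tends to $0$.

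**Proposition 3.4.** *There is a game satisfying the assumptions $[H_{MFG,1}]$ and $[H_{MFG,2}]$ of [2], with costs independent of $m$ and with $m_0$ absolutely continuous, that has exactly one relaxed equilibrium and a continuum of weak solutions.*

*Proof.* View $\mathbb R$ as two half-lines glued at $O=0$. Take $T=1$, running cost $1+(a-1)^2$ on both half-lines, $L_O=2$ and $G=0$. Let $m_0$ be the uniform measure on $[-1,0]$.

The only optimal trajectory from $x$ is $t\mapsto x+t$, so the equilibrium is unique. Moreover $u(x,t)=1-t$, and $b=1$ outside $O$.

For $\tau\in[0,1]$, let every agent wait for a time $\tau$ at the vertex:
$$y_x^\tau(t)=\min(x+t,0)+(x+t-\tau)^+ .$$
These curves solve $y'=b(y)$ a.e. By the chain rule, the images $m^\tau(t)$ of $m_0$ under $x\mapsto y_x^\tau(t)$ satisfy (3.2). Thus every pair $(u,m^\tau)$ is a weak solution. These pairs are distinct, since $m^\tau(1)(\{O\})=\tau$. ∎

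### 3.4 Characterization of mild solutions

We use Ambrosio's superposition principle [3, Theorem 3.4] in the following form. Let $(m(t))_{t\in[0,T]}$ be a narrowly continuous family of probability measures on $\mathbb R^D$ that solves $\partial_tm+\operatorname{div}(bm)=0$ in the sense of distributions, where $b$ is Borel and $\int_0^T\!\int|b|\,dm(t)\,dt<\infty$. Then there is a probability measure $\mu$ on $C([0,T];\mathbb R^D)$, concentrated on absolutely continuous solutions of $y'=b(y,t)$, such that $e_t\sharp\mu=m(t)$ for all $t$.

**Theorem 3.5.** *Assume [M1]–[M5].*

*(i) Let $(u,m)$ be a weak solution. Then $u=u^m$. In particular, $u$ is locally Lipschitz continuous in $\mathcal N\times[0,T)$, and $\lambda_O(t)=\partial_tu(O,t)+L_O[m(t)]$ is a.e. nonnegative. Moreover, there is a probability measure $\mu$ on $\Gamma$ with $m^\mu=m$ and*
$$\int_\Gamma\big(\mathcal J^m(y)-u(y(0),0)\big)\,d\mu(y)=\sum_{O\in\mathcal V}\int_0^Tm(t)(\{O\})\,\lambda_O(t)\,dt.\tag{3.3}$$

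*(ii) A pair $(u,m)$ is a mild solution if and only if it is a weak solution and, for every vertex $O$,*
$$m(t)(\{O\})\,\big(\partial_tu(O,t)+L_O[m(t)]\big)=0\qquad\text{for a.e. }t\in(0,T).\tag{3.4}$$
*In particular, there exists a weak solution satisfying (3.4).*

*Proof.* (i) The assertions on $u$ follow from Theorem 2.8 and Proposition 2.7.

The points $(x,t)$ with $x\notin\mathcal V$ at which $\partial_xu$ does not exist form a Borel set $Z$, which is $m(t)\,dt$-negligible. View $b$ as a vector field in $\mathbb R^D$ that is tangent to the edges and vanishes on $Z$, at the vertices and outside $\mathcal N$. The restriction of any function in $C_c^\infty(\mathbb R^D\times(0,T))$ is allowed in (3.2). Hence $m$ solves the continuity equation in $\mathbb R^D$.

Let $\mu$ be given by the superposition principle. Then $\mu$-a.e. curve lies in the closed set $\mathcal N$ at all rational times, hence at all times. By Fubini's theorem, $\mu$-a.e. curve satisfies $(y(t),t)\notin Z$ for a.e. $t$. Thus Lemma 2.11 applies to $\mu$-a.e. curve. Integrating (2.12) against $\mu$ gives (3.3), since all terms are nonnegative.

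(ii) Let $(u,m)$ be a weak solution satisfying (3.4). By (3.3), $\mu$-a.e. trajectory belongs to $\mathrm{Opt}(m)$. This set is closed by Proposition 3.1, so it contains $\operatorname{supp}\mu$. Therefore $\mu$ is an equilibrium, and $(u,m)$ is its mild solution.

Conversely, let $(u,m)$ be the mild solution of an equilibrium $\mu$. Point 2 of Definition 3.2 follows from Theorem 2.8. By Proposition 2.10, $\partial_xu$ exists $m(t)$-a.e. outside the vertices for every $t\in(0,T)$, and each $y\in\operatorname{supp}\mu$ solves $y'=b(y,t)$ a.e. The proof of Theorem 3.2 gives
$$\int_0^T\!\!\int|b|\,dm(t)\,dt=\int\|y'\|_{L^1}\,d\mu\le\int\Lambda_{K_0}\,dm_0<\infty .$$
Integrating $\frac d{dt}\varphi(y(t),t)$ in $t$ and against $\mu$ yields (3.2).

Finally, the left-hand side of (2.12) vanishes on $\operatorname{supp}\mu$. Integrating (2.12) against $\mu$ and using $\lambda_O\ge0$ gives (3.4). The existence statement follows from Theorem 3.2. ∎

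**Remark 3.6.** No condition is needed on how the mass is shared among the edges that leave a vertex. By (3.3), the only way in which a weak solution can fail to be mild is that agents wait at a vertex at times when waiting is not optimal.

The monotonicity argument of Lasry and Lions [14] now gives existence and uniqueness for the completed system.

**Corollary 3.7.** *Assume [M1]–[M5]. Suppose that $L[m](x,a)=L^0(x,a)+F[m](x)$ on all of $\mathcal N$, vertices included, and that $F$ and $G$ are bounded. Suppose also that, whenever $m_1\ne m_2$,*
$$\int(F[m_1]-F[m_2])\,d(m_1-m_2)>0,\qquad\int(G[m_1]-G[m_2])\,d(m_1-m_2)\ge0 .$$
*Then there is exactly one weak solution satisfying (3.4).*

*Proof.* By Theorem 3.5, such a solution exists, and any two of them, $(u_1,m_1)$ and $(u_2,m_2)$, come from equilibria $\mu_1$ and $\mu_2$. The difference $\mathcal J^{m_1}-\mathcal J^{m_2}$ is bounded on trajectories of finite cost, and optimality gives
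$$\int(\mathcal J^{m_1}-\mathcal J^{m_2})\,d\mu_1\le\int(u_1-u_2)(\cdot,0)\,dm_0\le\int(\mathcal J^{m_1}-\mathcal J^{m_2})\,d\mu_2 .$$
Hence
$$\int_0^T\!\!\int\big(F[m_1(t)]-F[m_2(t)]\big)\,d(m_1-m_2)(t)\,dt+\int\big(G[m_1(T)]-G[m_2(T)]\big)\,d(m_1-m_2)(T)\le0 .$$
It follows that $m_1(t)=m_2(t)$ for a.e. $t$, and for all $t$ by continuity. Then $u_1=u_2$. ∎

By the argument of Proposition 3.4, or simply by taking $m(t)\equiv m_0=\delta_O$, one sees that the continuity equation alone never forces mass to leave a vertex. This is the information that (3.4) supplies.
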